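# Boosting with Top-$k$ Feedback Costs Exactly Two Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much feedback is needed to boost a multilabel ranker that itself learns from top-$k$ feedback. For every fixed $k\ge2$, the answer is $k+2$. Any efficient weak ranker with top-$k$ feedback can be boosted to arbitrary accuracy with top-$(k+2)$ feedback. Conversely, if one-way functions exist, there is a noise-free concept class that is efficiently learnable to vanishing error with top-$k$ feedback, under every distribution, but has no efficient strong learner with top-$(k+1)$ feedback. This lower bound covers all polynomial-time algorithms, whether or not they use the weak learner as a black box. Under any one of the DDH, LWE or LPN assumptions, the same threshold holds for online learning, where the error cannot in general be reduced by more than an absolute constant factor.

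## 1. INTRODUCTION

Boosting rests on the theorem of Schapire (1990) that weak and strong learnability are equivalent. Its proof uses each label twice. The booster reads it to find the examples on which it errs, and the weak learner reads it to learn from those examples. With full information, the second reading is free. With *top-$k$ feedback* (Chaudhuri and Tewari, 2017), only the $k$ highest ranked labels are judged, and the two readings compete for the same budget.

Online boosting was developed for binary classification by Beygelzimer et al. (2015) and for multilabel ranking by Jung and Tewari (2018). Raman et al. (2019) carried it over to top-$k$ feedback and recovered the asymptotic loss of the full information algorithms for every $k\ge2$. Their weak learners, however, are assumed to accept complete, noisy cost vectors from the booster. This leaves the analogue of Schapire's question open. If a class can be learned reasonably well from top-$k$ feedback, can it be learned arbitrarily well?

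Known obstacles to boosting are of other kinds. Kalai and Servedio (2005) and Diakonikolas et al. (2021) limit *black-box* boosters in the presence of label noise. Birkendorf et al. (1998) separate weak from strong learning when only some *features* are visible. Makhija and Saket (2024) show that combining weak classifiers can fail for aggregate labels. In our setting all features are visible, all judgments are correct, and top-$1$ feedback suffices statistically. Regret rates give no sign of a threshold either: for the rank loss, their dependence on the horizon is the same for all $k\le m-2$, where $m$ is the number of labels (Zhang and Tewari, 2023).

We show that there is a sharp computational threshold. Assuming one-way functions, for fixed $k\ge 2$,

> weak learnability with top-$k$ feedback implies strong learnability with top-$K$ feedback if and only if $K\ge k+2$.

The positive direction is a short adaptation of boost-by-majority, in which two extra labels exhibit a misordered pair. Our main contribution is the negative direction. It rests on a new secret sharing scheme whose shares are label sets.

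## 2. PRELIMINARIES

We identify a set $R\subseteq[m]$ of relevant labels with a vector $y\in\{\pm1\}^m$, where $+1$ means relevant. A *prefix* is a set $\{1,\dots,u\}$ with $0\le u\le m$. For a ranking $\pi$, the set of its first $k$ labels is $\mathcal T^k(\pi)$.

Let $\mathrm{err}(\pi,R)$ be $1$ if $\pi$ places some irrelevant label above a relevant one, and $0$ otherwise. The identity ranking therefore errs exactly on the sets that are not prefixes. The weighted rank loss, which is the fraction of relevant–irrelevant pairs that are misordered, satisfies
$$L^{\mathrm{wrnk}}\le \mathrm{err}\le \tfrac{m^2}{4}L^{\mathrm{wrnk}}.$$
Strong learnability is thus the same for both losses. We state weak guarantees in terms of $\mathrm{err}$, because a learner with small weighted rank loss may know nothing about one adjacent pair, and this cannot be repaired even with full information.

Throughout, $k$ is a constant, and degrees of polynomials may depend on it.

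### 2.1. Problem Setting

A concept class has a size parameter $\lambda$. Its concepts map instances of length $\mathrm{poly}(\lambda)$ to subsets of $[m]$, where $m=\mathrm{poly}(\lambda)$. In each round the learner receives $x$, submits a ranking $\pi$, and observes $c(x)\cap\mathcal T^k(\pi)$ for the unknown concept $c$.

**Definition 1 (Batch Learning).** A learner has *error $\alpha$ with top-$k$ feedback* if, for every concept $c$ and distribution $\mathcal D$, it plays some rounds on independent draws from $\mathcal D$ and outputs an efficiently computable ranker $h$ with $\mathbb E\,\mathrm{err}(h(x),c(x))\le\alpha$. The expectation is over the training and a fresh $x\sim\mathcal D$.

The class is in $\mathsf{Weak}_k$ if error $\frac12-1/\mathrm{poly}(\lambda)$ is achievable in time $\mathrm{poly}(\lambda)$. It is in $\mathsf{Strong}_k$ if every error $\varepsilon>0$ is achievable in time $\mathrm{poly}(\lambda,1/\varepsilon)$.

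**Definition 2 (Online Learning).** An online learner has *error $\alpha$ and excess loss $S$* if
$$\mathbb E\sum_{t=1}^{T}\big(\mathrm{err}(\pi_t,c(x_t))-\alpha\big)\le S$$
for every concept $c$, every bounded stopping time $T$, and every adversary that chooses $x_t$ knowing the past and the learner's state.

### 2.2. Hiding a Secret in a Label Set

Our lower bounds encode a secret $\sigma\in\{\pm1\}^n$ in the label sets. The secret is read through polynomials $\Phi_1,\dots,\Phi_n$ in $y$. Given a parameter $\theta$, call a set $R$

- *plain* if it is a prefix and $\sum_i|\Phi_i(R)|\le1$;
- *$\sigma$-loaded* if $\sigma_i\Phi_i(R)\ge 1/(48n\theta)$ for every $i$.

**Theorem 1 (Sharing Scheme).** *Fix $k\ge2$. Given $n,\lambda\ge1$ and a rational $\theta\in(0,1/14]$, one can construct in time $\mathrm{poly}(n,\lambda,1/\theta)$ a label space $[m]$ and polynomials $\Phi_1,\dots,\Phi_n$ of degree at most $k$ with polynomially bounded coefficients. There are distributions $\mu_\sigma$ on subsets of $[m]$, one for each $\sigma\in\{\pm1\}^n$, with the following properties.*

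*(a) Every set in the support of $\mu_\sigma$ is plain or $\sigma$-loaded. The empty set is plain.*

*(b) If $|Q|\le k+1$, the laws of $R\cap Q$ under any $\mu_\sigma$ and $\mu_{\sigma'}$ are within total variation distance $2^{k-\lambda}$.*

*(c) There are labels $a_0,b_0$ such that, under every $\mu_\sigma$, each of the events $\{a_0\in R,\,b_0\notin R\}$ and $\{b_0\in R,\,a_0\notin R\}$ has probability at least $\theta/12$.*

*(d) Given $\sigma$, one can sample in polynomial time from $\mu_\sigma$, or from $\mu_\sigma$ conditioned on a possible value of $R\cap Q$, with error $2^{-\lambda}$ and without leaving the support.*

The proof appears in Appendix A.1 and uses no computational assumption.

Property (a) holds for each set individually, so it survives any change of distribution. Either nearly all sets are plain and the identity ranking is accurate, or the loaded sets outweigh the plain ones and $k$ labels per example reveal the secret. Property (b) says that under $\mu_\sigma$ itself the two contributions cancel, even for an observer with one more label.

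The difficulty is that this cancellation must be carried out by prefixes, which have very little freedom. We first show that prefixes of even and odd length become indistinguishable on any $k+1$ coordinates once a small mass of other sets is added. This is an instance of bounded indistinguishability (Bogdanov et al., 2016). We then load these other sets using parities of $k$ labels. Loading leaks information, and we cancel the leak with a second, lighter layer of prefixes placed around the first. After $\lambda$ layers the remaining leak is exponentially small.

## 3. ALGORITHM

### 3.1. Booster Details

We use the boost-by-majority potential (Freund, 1995; Beygelzimer et al., 2015), with one weight for each pair of labels as in Schapire and Singer (1999). Suppose the weak learner has error $\frac12-\gamma$. Define
$$\Upsilon_N(s)=\mathbb I(s\le0),\qquad \Upsilon_{i-1}(s)=(\tfrac12+\gamma)\Upsilon_i(s+1)+(\tfrac12-\gamma)\Upsilon_i(s-1),$$
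and let $w_i(s)=\Upsilon_i(s-1)-\Upsilon_i(s+1)\in[0,1]$.

**Algorithm 1.** Keep $N$ copies of the weak learner and an exploration rate $\rho$. On receiving $x$:

1. Draw a ranking $\pi^i$ from each copy, without advancing its state.
2. Let $s^i_{ab}$ be the number of rankings among $\pi^1,\dots,\pi^i$ that put $a$ above $b$, minus the number that put $b$ above $a$.
3. With probability $1-\rho$, rank the labels $a$ in decreasing order of $|\{b:s^N_{ab}>0\}|$ and end the round.
4. Otherwise draw $i\in[N]$ and an ordered pair $a\ne b$ uniformly. Submit a ranking that begins with $\mathcal T^k(\pi^i)\cup\{a,b\}$.
5. If $a$ is relevant and $b$ is not, then with probability $w_i(s^{i-1}_{ab})$ *accept* the example: copy $i$ completes its round with ranking $\pi^i$ and its own top-$k$ feedback.

Given the example, acceptance is independent of $\pi^i$. Each copy therefore plays an ordinary top-$k$ game.

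### 3.2. Loss Bound

**Theorem 2 (Two Extra Labels Suffice).** *Given an online learner with top-$k$ feedback, error $\frac12-\gamma$ and excess loss $S$, Algorithm 1 uses top-$(k+2)$ feedback and satisfies*
$$\mathbb E\sum_{t=1}^T\mathrm{err}(\pi_t,c(x_t))\le\Big(\frac{m^2}{4}e^{-2\gamma^2N}+\rho\Big)T+\frac{m^2N^2S}{\rho}.$$
*In the batch setting, $\mathsf{Weak}_k\subseteq\mathsf{Strong}_{k+2}$.*

The proof appears in Appendix A.2. As in Raman et al. (2019), the first term decays exponentially in $\gamma^2N$. Here the weak learner needs no cost vectors or weights.

## 4. LOWER BOUNDS

Some computational assumption is unavoidable. By querying random labels and returning any consistent concept, one learns a finite class $\mathcal C$ to error $\varepsilon$ from $O(\frac m\varepsilon\log\frac{|\mathcal C|}{\varepsilon})$ rounds of top-$1$ feedback. For the classes below, this is efficient if $\mathsf P=\mathsf{NP}$.

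### 4.1. A Batch Separation

**Theorem 3 (One Extra Label Does Not Suffice).** *Assume one-way functions exist. For all integers $k\ge2$ and $q\ge1$ there is a class of polynomial-time computable concepts such that:*

1. *a polynomial-time learner with top-$k$ feedback has error $\lambda^{-q}$;*
2. *every polynomial-time learner with top-$(k+1)$ feedback has error $\Omega(\lambda^{-q-2})$, even under the uniform distribution.*

The proof appears in Appendix A.3. A strong learner run with $\varepsilon=\lambda^{-q-3}$ would contradict the second statement. Together with Theorem 2, this gives our main result.

**Corollary 4 (Exact Threshold).** *Assume one-way functions exist, and let $k\ge2$. Then $\mathsf{Weak}_k\subseteq\mathsf{Strong}_K$ if and only if $K\ge k+2$. In particular, $\mathsf{Weak}_k\ne\mathsf{Strong}_k$ and $\mathsf{Strong}_{k+1}\subsetneq\mathsf{Strong}_{k+2}$.*

### 4.2. An Online Separation

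A stronger assumption gives a weak learner for adversarial sequences and a gap between two constant errors.

**Assumption 1 (Bounded Key-Dependent Message Security).** There is a key generator with the following property. For all polynomials $m$ and $p$, some efficient encryption scheme for $m$-bit messages uses its keys $s$ and has negligible decryption error. No polynomial-time algorithm that submits circuits $f$ of size at most $p$ can distinguish the oracle $f\mapsto\mathrm{Enc}_s(f(s))$ from the oracle $f\mapsto\mathrm{Enc}_s(0^m)$.

Assumption 1 follows from each of DDH, LWE and LPN, by applying the amplification theorem of Applebaum (2011) to the schemes of Boneh et al. (2008) and Applebaum et al. (2009).

**Theorem 5 (Online Separation).** *Under Assumption 1, for every $k\ge2$ and rational $\alpha\in(0,\frac12)$ there is a class of polynomial-time computable concepts such that:*

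1. *an efficient online learner with top-$k$ feedback has error $\alpha$ and excess loss $\mathrm{poly}(\lambda)$;*
2. *for every efficient online learner with top-$(k+1)$ feedback, every polynomial $T$ and all large $\lambda$, some concept and i.i.d. stream force at least $10^{-5}\alpha T$ errors in expectation.*

The proof appears in Appendix A.4. By Theorem 2, top-$(k+2)$ feedback makes the error on this class arbitrarily small.

Theorem 5 also shows that the cost vector assumption of Raman et al. (2019) is substantive. Their guarantee yields a strong learner from top-$2$ feedback. Hence no efficient procedure can turn every accurate top-$k$ ranker into a weak learner to which that guarantee applies with polynomial parameters.

## 5. CONCLUSION

Assuming one-way functions, weak and strong learnability differ under top-$k$ feedback, and exactly two more judgments per example restore the implication. Several questions remain. Our classes are cryptographic and use polynomially many labels, and it would be interesting to find a natural class, or one with constantly many labels, that has the same threshold. Our sharing scheme also needs $k\ge2$, so we do not know whether $\mathsf{Weak}_1\subseteq\mathsf{Strong}_2$.

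## Appendix A. DETAILED PROOFS

### A.1. Proof of Theorem 1

For a signed measure $\eta$ on a finite product space, $\|\eta\|$ is the sum of the absolute values of its atoms. We write $\eta\equiv_d\eta'$ if the two measures have the same marginal on every set of at most $d$ coordinates.

For odd $M\ge3$, let $v_u\in\{\pm1\}^M$ equal $+1$ exactly on the first $u$ coordinates. Let $P_+$ be uniform on the $v_u$ with $0<u<M$ and $u$ even. Let $P_-$ be uniform on those with $0<u<M$ and $u$ odd.

**Lemma 6.** *For fixed $d$, one can compute in time $M^{O(d)}$ a signed measure $\eta$ on $\{\pm1\}^M$ with*
$$\eta\equiv_d P_--P_+\qquad\text{and}\qquad\|\eta\|=O_d\big((\log M)^{d-1}/M\big).$$

The proof is a multilinear version of the logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970).

*Proof.* Consider linear functionals of a multilinear polynomial $p$ of degree at most $d$. Call such a functional *cheap* if it is integration against a signed measure on $\{\pm1\}^M$ of norm $O_d(1)$, computable in time $M^{O(d)}$. We have
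$$\int p\,d(P_+-P_-)=\frac2{M-1}\sum_{u=2,4,\dots,M-1}\big(p(v_u)-p(v_{u-1})\big).\tag{1}$$
It suffices to split the sum in (1) into $O_d((\log M)^{d-1})$ cheap functionals.

First, $p(x)$ is cheap if $x\in[-1,1]^M$ has dyadic entries with denominators $O_d(1)$. Indeed, $p(x)$ is the mean of $p$ over $d$-wise independent signs with mean vector $x$. Random polynomials of degree less than $d$ over a binary field give such a sample space of size $M^{O(d)}$.

Next, write $p(x)=\sum_{j\le d}B_j(x,\dots,x)$, where $B_j$ is symmetric and $j$-linear. The number $j!\,B_j(x_1,\dots,x_j)$ is the coefficient of $t_1\cdots t_j$ in $p(\sum_i t_ix_i)$. Interpolating in $t$ on a small fixed dyadic grid shows that $B_j(x_1,\dots,x_j)$ is cheap whenever the $x_i$ have integer entries of absolute value at most $2^d$.

The interval $[u]$ is a disjoint union of dyadic intervals, at most one of each length. Hence
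$$v_u=\sum_{h=1}^{\ell}c_h(u)\mathbf 1_{I_h(u)},$$
where $\ell=O(\log M)$, $c_h(u)\in\{-1,0,2\}$, and $I_h(u)$ belongs to a partition of $[M]$ that depends only on $h$.

Telescoping expresses $p(v_u)-p(v_{u-1})$ as at most $d^2$ terms $B_j(2e_u,\cdot,\dots,\cdot)$ whose other arguments are $v_u$ or $v_{u-1}$. Expanding these arguments splits the sum in (1) into at most $d^2\ell^{d-1}$ sums of the form
$$\sum_u c(u)\,B_j\big(e_u,\mathbf 1_{J_2(u)},\dots,\mathbf 1_{J_j(u)}\big).\tag{2}$$
Here $c(u)$ is an integer with $|c(u)|\le2^d$, and $J_i(u)$ belongs to a fixed partition $\mathcal P_i$.

Take uniform signs $\xi_{i,J}$ for $J\in\mathcal P_i$, pairwise independent for each $i$ and independent across $i$. Set
$$x_1=\sum_uc(u)\prod_{i=2}^j\xi_{i,J_i(u)}\,e_u,\qquad x_i=\sum_{J\in\mathcal P_i}\xi_{i,J}\mathbf 1_J\quad(i\ge2).$$
Then (2) equals $\mathbb E\,B_j(x_1,\dots,x_j)$. This is an average of $M^{O(d)}$ cheap functionals, so it is cheap. ∎

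#### A.1.1. Patterns

Let $C=k+2$. Apply Lemma 6 with $d=k+1$, choosing $M=\mathrm{poly}(1/\theta)$ so that $2^C\|\eta\|\le\theta$.

We first work with coordinates of two kinds, *flags* and *cells*. There are $C$ cells. The flags are grouped into *zones* of $M$ consecutive flags. There is one left zone and one right zone for each *level* $j\in[\lambda]$ and *index* $i\in[n]$. The coordinates are arranged in the order
$$\text{left zones of levels }\lambda,\dots,1;\qquad\text{cells};\qquad\text{right zones of levels }1,\dots,\lambda.$$
Let $I_j$ be the interval consisting of the cells and all zones of level at most $j$. Let $h_j$ be the vector that is $+1$ to the left of $I_j$, zero on $I_j$, and $-1$ to its right.

A *pattern* $z$ gives each flag a value in $\{\pm1\}$ and each cell a value in $\{-1,0,+1\}$. A cell with value $0$ is *active*, and a pattern is active if it has an active cell. All measures on patterns defined below are invariant under permutations of the cells.

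**Zone measures.** Fix a zone $Z$. Extend $P_\pm$ from $Z$ to patterns by writing $+1$ to the left of $Z$ and $-1$ to its right. Call the results $P^Z_\pm$, and call their average $\bar P^Z$. In these patterns all cells have the same value $\epsilon\in\{\pm1\}$.

Consider the signed measure $\kappa=\delta_\epsilon^{\otimes C}-(\delta_\epsilon-\delta_0)^{\otimes C}$ on the cells. Each of its atoms has an active cell, $\|\kappa\|\le2^C$, and $\kappa\equiv_{k+1}\delta_\epsilon^{\otimes C}$. Place $\eta\otimes\kappa$ on $Z$ and the cells, and fill in the other flags as before. Let $G^Z_+$ and $G^Z_-$ be the positive and negative parts of the result. They are supported on active patterns, and
$$P^Z_++G^Z_+\equiv_{k+1}P^Z_-+G^Z_-,\qquad\|G_+^Z\|+\|G_-^Z\|\le\theta.\tag{3}$$

**Measures that do not depend on the secret.** Let $Z$ and $Z'$ be the left and right zones of level $j$ and index $i$. Define a probability measure $F_{j,i}$ as follows. To the left of $I_{j-1}$, copy a draw from $\bar P^Z$. To its right, copy a draw from $\bar P^{Z'}$. Give the flags inside $I_{j-1}$ one common uniform sign, and make every cell active. Checking the three regions separately gives
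$$\operatorname{mean}(F_{j,i})+h_{j-1}=\operatorname{mean}(\bar P^Z)+\operatorname{mean}(\bar P^{Z'}).\tag{4}$$

For $j\ge1$ put
$$E_j=\sum_{Z\text{ of level }j}(G^Z_++G^Z_-)+\theta\sum_{i=1}^nF_{j,i}.$$
Let $H_j$ be $E_j$ plus its image under negation of the coordinates in $I_j$. Let $H_0=n\theta\,\delta_{h_0}$. For $0\le j\le\lambda$,
$$n\theta\le\|H_j\|\le6n\theta,\qquad \tilde H_j:=H_j/\|H_j\|\ \text{ has mean }h_j.\tag{5}$$
Finally, put $H=\sum_{j=0}^\lambda2^{-j}H_j$.

**The pattern measure.** Write $j(Z)$ and $i(Z)$ for the level and index of $Z$. Define
$$Y_\sigma=\sum_Z2^{-j(Z)}P^Z_{\sigma_{i(Z)}},\qquad X_\sigma=H+\sum_Z2^{-j(Z)}G^Z_{\sigma_{i(Z)}},\qquad\nu_\sigma=Y_\sigma+X_\sigma.$$
The measure $X_\sigma$ is the active part of $\nu_\sigma$, and $H\le X_\sigma\le2H$.

By (3), the total mass of $\nu_\sigma$ and its marginals on $k+1$ coordinates do not depend on $\sigma$. Since $n\le\|Y_\sigma\|\le2n$ and $\|X_\sigma\|\le14n\theta$, we have $1\le\|\nu_\sigma\|\le3n$.

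#### A.1.2. Amplitudes

For each zone $Z$, let $g_Z$ be the affine function of its flags with $g_Z(v_0)=g_Z(v_M)=0$ and $g_Z(v_u)=(-1)^u$ for $0<u<M$. Changing one flag changes $g_Z$ by at most $2$, so $|g_Z|\le2M$.

Let $g_i=\sum_{i(Z)=i}g_Z$. On the support of $P^Z_\pm$, the function $g_i$ equals $\pm1$ if $i=i(Z)$ and $0$ otherwise.

Define
$$A_i=\sum_{j=1}^\lambda2^{-j}\big(F_{j,i}+\tilde H_{j-1}\big)+2^{-\lambda-1}\tilde H_\lambda.$$
By (5) and $\theta F_{j,i}\le H_j$, we have $H/(12n\theta)\le A_i\le2H/\theta$. On the support of $X_\sigma$, the ratio $a_i(z)=A_i(z)/X_\sigma(z)$ therefore satisfies
$$\frac1{24n\theta}\le a_i(z)\le\frac2\theta.\tag{6}$$
Set $\tau_i=\sigma_ia_i+g_i$. Then $|\tau_i|\le\Gamma:=2/\theta+4\lambda M$.

**Lemma 7.** *Let $f(z)$ be the constant $1$ or a single coordinate $z_e$. As $\sigma$ varies, $\int f\tau_i\,dX_\sigma$ changes by at most $2^{-\lambda}$.*

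*Proof.* We have $\tau_iX_\sigma=\sigma_iA_i+g_i\nu_\sigma-g_iY_\sigma$, and
$$g_iY_\sigma=\sum_{i(Z)=i}2^{-j(Z)}\Big(\sigma_i\bar P^Z+\tfrac12(P_+^Z-P_-^Z)\Big).$$
The function $fg_i$ is a sum of functions of at most two coordinates, so $\int fg_i\,d\nu_\sigma$ does not depend on $\sigma$. The only remaining term that involves $\sigma$ is
$$\sigma_i\int f\,d\Big(A_i-\sum_{i(Z)=i}2^{-j(Z)}\bar P^Z\Big).$$
By (4) and (5), the contributions of each level cancel. What is left is $\sigma_i2^{-\lambda-1}\int f\,d\tilde H_\lambda$. ∎

#### A.1.3. From Patterns to Label Sets

Take an even integer $r\ge96C\Gamma n$ of polynomial size. Each flag becomes one label. Each cell $c$ becomes a run of $nr$ *blocks* of $k$ labels, indexed by $(c,i,b)$ with $i\in[n]$ and $b\in[r]$. The order of the coordinates is preserved. Let $\chi_{c,i,b}(y)$ be the product of the labels in a block, and define
$$\Phi_i(y)=\frac\Gamma r\sum_{c}\sum_{b=1}^r(-1)^b\chi_{c,i,b}(y)-g_i(y).$$

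To sample from $\mu_\sigma$, draw $z$ from $\nu_\sigma/\|\nu_\sigma\|$ and draw $U$ uniformly from $[0,1)$. The labels of flags and inactive cells copy the value in $z$. If $z$ has $\omega(z)\ge1$ active cells, put
$$t_i=\frac{\tau_i(z)}{\Gamma\omega(z)},\qquad \xi_{i,b}=\begin{cases}+1&\text{if }(U+b/r)\bmod1<(1+t_i)/2,\\-1&\text{otherwise.}\end{cases}$$
Fill the blocks of the active cells independently and uniformly, subject to $\chi_{c,i,b}=(-1)^b\xi_{i,b}$. Note that $\mathbb E[\xi_{i,b}\mid z]=t_i$, and that $|\frac1r\sum_b\xi_{i,b}-t_i|\le2/r$ always.

**Property (a).** An inactive cell contributes $0$ to $\Phi_i$, because $r$ is even. A pattern from $Y_\sigma$ thus gives a prefix with $\sum_i|\Phi_i|=1$. Likewise $\Phi_i(\emptyset)=0$. For an active pattern,
$$|\Phi_i-\sigma_ia_i(z)|\le\frac{2C\Gamma}r\le\frac1{48n\theta},$$
so the set is $\sigma$-loaded by (6).

**Property (b).** We show that, for $|Q|\le k+1$, the Fourier coefficient $\mathbb E\prod_{l\in Q}y_l$ changes by at most $2^{-\lambda}$ as $\sigma$ varies. Fourier inversion then gives (b). Given $z$ and $U$, the labels in any proper subset of a block of an active cell are uniform and independent of all other blocks.

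Suppose that $Q$ contains no whole block. Given $z$, the expectation is $0$ if $Q$ meets an active cell, and is a product of entries of $z$ otherwise. This is a fixed function of at most $k+1$ coordinates of $z$, so its mean does not depend on $\sigma$.

Otherwise, $Q$ consists of a block $(c,i,b)$ and at most one further label. If there is a further label, let $e$ be its flag or cell and put $f(z)=z_e$. If there is none, put $f=1$. Since $k\ge2$, a further label in an active cell has conditional mean $0=z_e$.

The patterns with $c$ inactive contribute the mean of a fixed function of at most two coordinates, which does not depend on $\sigma$. The patterns with $c$ active contribute
$$\frac{(-1)^b}{\Gamma\|\nu_\sigma\|}\int\frac{\mathbb I(z_c=0)}{\omega(z)}\,f\tau_i\,dX_\sigma.$$
Both $X_\sigma$ and $\tau_i$ are invariant under permutations of the cells, which lets us evaluate the integral:

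- If $f=1$ or $e$ is a flag, averaging over all cells $c$ gives $\frac1C\int f\tau_i\,dX_\sigma$.
- If $e$ is a cell other than $c$, averaging over $c\ne e$ gives $\frac1{C-1}\int f\tau_i\,dX_\sigma$, because $f$ vanishes when $e$ is active.
- If $e=c$, the integral is $0$.

Lemma 7 now gives the claim.

**Property (c).** Take $a_0$ and $b_0$ in different blocks of the first cell. That cell is active with probability at least $\|H_0\|/(3n)=\theta/3$. When it is active, the two labels are independent and uniform.

**Property (d).** There are polynomially many patterns in the support, and their rational weights are computable in polynomial time. For each pattern, $[0,1)$ splits into at most $2nr+1$ intervals on which all the $\xi_{i,b}$ are constant. Thus $\mu_\sigma$ is an explicit mixture of polynomially many uniform distributions on affine subspaces of $\mathbb F_2^m$. Conditioning on $R\cap Q$ preserves this form, and Gaussian elimination gives the sampler. ∎

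### A.2. Proof of Theorem 2

Put $\alpha=\frac12-\gamma$, and consider one example with relevant set $R$. Suppose $s^N_{ab}>0$ for all $a\in R$ and $b\notin R$. Then every relevant label has count at least $m-|R|$ in step 3, and every irrelevant label has a smaller count. The error of the ranking in step 3 is therefore at most $\sum_{a\in R,b\notin R}\Upsilon_N(s^N_{ab})$.

For each such pair, the recursion for $\Upsilon$ gives
$$\Upsilon_i(s^i_{ab})-\Upsilon_{i-1}(s^{i-1}_{ab})=w_i(s^{i-1}_{ab})\big(\mathbb I(\pi^i\text{ puts }b\text{ above }a)-\alpha\big).$$
The indicator is at most $\mathrm{err}(\pi^i,R)$. Hoeffding's inequality gives $\Upsilon_0(0)\le e^{-2\gamma^2N}$. Writing $W^i=\sum_{a\in R,b\notin R}w_i(s^{i-1}_{ab})$ and telescoping, the error of step 3 is at most
$$\frac{m^2}4e^{-2\gamma^2N}+\sum_{i=1}^NW^i\big(\mathrm{err}(\pi^i,R)-\alpha\big).\tag{7}$$

**Online setting.** Copy $i$ accepts the example with probability $\rho W^i/(Nm(m-1))$, which does not depend on $\pi^i$. An adversary who knows the state of copy $i$ can simulate everything else, so Definition 2 applies to the accepted rounds. It gives
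$$\mathbb E\sum_tW^i_t\big(\mathrm{err}(\pi^i_t,R_t)-\alpha\big)\le\frac{Nm^2S}\rho.$$
Sum (7) over $t$ and add $\rho T$ for the exploration rounds.

**Batch setting.** Train rankers $h^1,\dots,h^N$ in turn. In stage $i$, compute $W^i(x)$ from the earlier rankers, and filter draws from $\mathcal D$ by steps 4 and 5 with $i$ fixed. Let $\bar W=\mathbb E_{\mathcal D}W^i$. If $\bar W=0$, the $i$th term of (7) vanishes. Otherwise the accepted instances are i.i.d. with law $W^i\mathcal D/\bar W$, so that term has nonpositive expectation.

To bound the time, abort a stage after $B$ draws and use an arbitrary ranker. If the weak learner needs $s$ examples, Markov's inequality bounds the probability of aborting by $sm^2/(\bar WB)$. Aborting costs at most $\bar W$ in (7). The final error is therefore at most
$$\frac{m^2}4e^{-2\gamma^2N}+\frac{Nsm^2}B,$$
which is below $\varepsilon$ for polynomial $N$ and $B$. ∎

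### A.3. Proof of Theorem 3

Let $\alpha=\lambda^{-q}$, $n=\lambda^2$ and $\theta=\alpha/(300n)$, and apply Theorem 1. We identify bits with signs.

**The class.** One-way functions give pseudorandom generators of any polynomial stretch (Håstad et al., 1999). From a seed $s\in\{0,1\}^\lambda$, build the tree of Goldreich et al. (1986). The root has key $s$, and a length-doubling generator maps the key $s_w$ of node $w$ to $(s_{w0},s_{w1})$. The instances are the leaves $x\in\{0,1\}^\lambda$, in lexicographic order. We identify a node with its interval of leaves.

Following Blum (1994), we let each instance carry the keys of all later instances. The secret $\sigma(x)$ has $\lambda$ segments of $\lambda$ bits. Segment $h$ is $s_{x_1\cdots x_{h-1}1}$ if $x_h=0$, and is all zeros otherwise. Define $c_s(x)$ by running the sampler for $\mu_{\sigma(x)}$ on coins obtained by stretching $s_x$.

We use two facts.

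- **(F1)** For a node $w$ of depth $h$, the first $h$ segments of $\sigma(x)$ are the same for all $x\in w$. From them one can efficiently compute the key of every node lying wholly to the right of $w$, and hence $c_s(x')$ for every $x'>\max w$.
- **(F2)** For each $x$, the key $s_x$ is pseudorandom given $\sigma(x)$. This follows by replacing the $\lambda$ generator outputs along the path to $x$ with uniform strings, one at a time.

**The weak learner.** Submit uniformly random rankings. A monomial of degree at most $k$ is then observed with known probability at least $m^{-k}$. Importance weighting gives unbiased, polynomially bounded estimates of each $\Phi_i(c_s(x))$.

Put $\zeta=1/(4\lambda)$ and
$$\phi_{w,i}=\mathbb E_{\mathcal D}\big[\Phi_i(c_s(x))\,\mathbb I(x\in w)\big].$$
By Hoeffding's inequality and a union bound, after polynomially many rounds the following hold with probability at least $1-\alpha/4$:

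- all empirical estimates $\hat\phi_{w,i}$ and $\hat{\mathcal D}(w)$ are accurate to within $\zeta$;
- every label of every instance of mass at least $\alpha/4$ has been observed.

Assume this event. Let $\beta(w)$ be the mass of the instances in $w$ whose label set is not plain. If $w$ has depth $h\ge1$ and $i\le h\lambda$, then $\sigma_i$ is constant on $w$, and property (a) gives
$$\sigma_i\phi_{w,i}\ge\frac{\beta(w)}{48n\theta}-\mathcal D(w).\tag{8}$$

Call such a node *decoded* if $|\hat\phi_{w,i}|>\hat{\mathcal D}(w)+2\zeta$ for all $i\le h\lambda$. Only nodes that meet the sample can be decoded, so they can be listed efficiently. By (8), at a decoded node the signs of these estimates are the true bits $\sigma_i$. At a node that is not decoded, (8) gives
$$\beta(w)\le48n\theta\,(2\mathcal D(w)+4\zeta).$$

Let $x^*$ be the smallest right endpoint of a decoded node, or the last leaf if there is none. The output ranker treats three cases.

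- For $x>x^*$, it computes $c_s(x)$ by (F1) and makes no error.
- For $x=x^*$, it puts first the labels seen to be relevant there. This contributes error at most $\alpha/4$.
- For $x<x^*$, it uses the identity ranking. These instances form at most $\lambda$ disjoint nodes, none of them decoded. They contribute at most $48n\theta(2+4\lambda\zeta)=144n\theta<\alpha/2$.

Including the failure probability, the expected error is at most $\alpha$.

**Hardness.** Choose $s$ uniformly. Run a polynomial-time top-$(k+1)$ learner on uniform instances, and then draw a test instance. Let the experiment output $1$ if the learned ranker misorders the pair $\{a_0,b_0\}$ on the test instance.

Except with negligible probability, all instances are distinct. Sort them as $x^1<\dots<x^T$, including the test instance. The experiment inspects each label set once, on at most $k+1$ labels chosen before the inspection.

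Fix a reference secret $\sigma^0$. In hybrid $j$, replace the label sets of $x^1,\dots,x^j$ by independent draws from $\mu_{\sigma^0}$. By (F1), hybrid $j-1$ can be run efficiently from $\sigma(x^j)$ and $s_{x^j}$, and it uses $s_{x^j}$ only for the coins of $c_s(x^j)$.

By (F2), we may replace these coins by uniform ones at negligible cost. The label set of $x^j$ is then a fresh sample from $\mu_{\sigma(x^j)}$, up to the error in (d). By (b), replacing it with a sample from $\mu_{\sigma^0}$ also has negligible cost. This yields hybrid $j$.

In hybrid $T$, the test label set is independent of the ranker and the test instance. By (c), the experiment then outputs $1$ with probability at least $\theta/12$. In the real experiment, the error averaged over $s$ is therefore at least $\theta/12-\mathrm{negl}(\lambda)=\Omega(\lambda^{-q-2})$. ∎

### A.4. Proof of Theorem 5

**The class.** Encode each key $s$ as $\sigma(s)\in\{\pm1\}^n$ using a polynomial-length code that is efficiently decodable from $n/10$ errors, such as a standard concatenated code. Apply Theorem 1 with $\theta=\alpha/8000$.

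Take the scheme of Assumption 1 for $m$-bit messages. Choose its circuit bound large enough to compute $\sigma(s)$ and run the conditional sampler of (d) with fixed coins. Define $c_s(x)=\mathrm{Dec}_s(x)$ if this set is plain or $\sigma(s)$-loaded, and $c_s(x)=\emptyset$ otherwise.

**The weak learner.** In each round, explore with probability $\alpha/2$ by submitting a uniformly random ranking. Importance weighting gives conditionally unbiased estimates of all the $\Phi_i(R_t)$, bounded by some $B=\mathrm{poly}(\lambda)$.

Let $Z_i$ be the sum of the estimates of $\Phi_i$ over the first $t$ rounds. Call $i$ *large* if $|Z_i|>40t/n$. If round $t+1$ does not explore and at least $0.95n$ indices are large, decode the signs of the $Z_i$ to a key $\hat s$ and rank $c_{\hat s}(x_{t+1})$ first. In every other round without exploration, use the identity ranking.

Call $t$ *good* if every $Z_i$ is within $20t/n$ of $\sum_{u\le t}\Phi_i(R_u)$. By Azuma's inequality, the expected number of times that are not good is at most
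$$\sum_{t\ge1}2n\exp\Big(-\frac{50t}{n^2B^2}\Big)=O(n^3B^2).$$

Fix a good $t$, and let $\ell_t$ count the sets among the first $t$ that are not plain. The plain sets contribute at most $t$ to $\sum_u\sum_i|\Phi_i(R_u)|$. For all but at most $n/20$ indices $i$, they therefore contribute at most $20t/n$ to $\sum_u|\Phi_i(R_u)|$. Each such index satisfies
$$\sigma_i(s)Z_i\ge\frac{\ell_t}{48n\theta}-\frac{40t}n.\tag{9}$$

This has two consequences. First, a large index satisfying (9) has the correct sign. Whenever the learner decodes, at most $n/10$ signs are therefore wrong, and $\hat s=s$. Second, if $\ell_t>3840\theta t$, every index satisfying (9) is large, so the learner does decode.

Hence, after a good time $t$, an error without exploration requires that $R_{t+1}$ is not plain and that $\ell_t\le3840\theta t$. On every sample path there are at most $3840\theta T+1$ such rounds up to time $T$. Since $\alpha/2+3840\theta\le\alpha$, the learner has error $\alpha$ and excess loss $O(n^3B^2)$.

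**Hardness.** Draw a key $s$. Generate the stream by drawing $R\sim\mu_{\sigma(s)}$ and setting $x=\mathrm{Enc}_s(R)$, independently in each round. By (a), $c_s(x)=R$ except with negligible probability.

Given an efficient learner and a polynomial horizon $T$, we build a distinguisher for Assumption 1. Fix a reference secret $\sigma^0$. A *trial* for a set $Q$ with $|Q|\le k+1$ has two steps:

1. Draw $v$ from the law of $R\cap Q$ under $\mu_{\sigma^0}$.
2. Submit the circuit that, on input $s$, samples from $\mu_{\sigma(s)}$ conditioned on $R\cap Q=v$, using fresh hardwired coins. The circuit returns $\emptyset$ if this event is impossible. Let $x$ be the oracle's answer.

With the real oracle, (b) and (d) show that $(x,v)$ is negligibly close in distribution to a true example together with its relevant labels in $Q$.

To simulate one round, choose $Q$ uniformly among the sets of size $k+1$, run a trial, and give $x$ to the learner. If its top $k+1$ labels are $Q$, return $v$ as feedback. Otherwise restore the learner's state and repeat with fresh randomness. After $\lambda\binom m{k+1}$ failures, continue with arbitrary feedback.

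For true examples, $Q$ is independent of the example and the learner's ranking. Each attempt then succeeds with probability $1/\binom m{k+1}$, and a successful attempt has exactly the law of a true round. With the real oracle, the simulation therefore has negligible error.

The distinguisher chooses $t\in[T]$ uniformly and simulates $t-1$ rounds. It then runs one trial with $Q=\{a_0,b_0\}$, and outputs $1$ if the learner's ranking misorders this pair according to $v$.

With the oracle that encrypts zeros, the ranking is independent of $v$. By (c), the output is then $1$ with probability at least $\theta/12$. By Assumption 1, the same holds for the real oracle up to a negligible term. The expected number of errors, averaged over $s$, is thus at least
$$\Big(\frac{\alpha}{96000}-\mathrm{negl}(\lambda)\Big)T\ge10^{-5}\alpha T$$
for all large $\lambda$. Some key attains this average. ∎
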